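\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Sd}{\mathbb S^d}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}

\title{Minimax estimation of Sobolev-type energies\\ of symmetric densities on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a symmetry improves the estimation of the Sobolev energy of order $r\ge0$ of a density on $\Sd$, $d\ge2$, from $n$ independent observations. The density lies in a Sobolev ball of order $s>r$ and is invariant under a closed, non-transitive group $G\subset O(d+1)$. Let $p$ and $q$ be the codimensions of the largest and the smallest orbits. When $G$ is known, the minimax mean squared error has order
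\[
n^{-8(s-r)/(4s+p)}+n^{-8(s-r)/(2s+q)}+n^{-1}.
\]
The middle term disappears if the densities are uniformly bounded.

If $G$ is infinite and known only up to rotation, and $s>(q-p)/2$, the exact price is to replace $n$ by $n/\sqrt{\log n}$ in the first term. For smaller $s$ we determine this risk up to logarithms. With unknown orientation, no quadratic estimator improves on the rate available without symmetry. Given the radius of the ball and a lower bound $s_0>\max\{r,(d-1)/2\}$ for $s$, one nonlinear estimator attains the unknown-orientation rate for every such infinite group and every $s\ge s_0$.
\end{abstract}

\section{Introduction}

Integrated squared derivatives of a density are a basic test case in nonparametric functional estimation. In Euclidean settings their minimax rates go back to \cite{BR,BM,La}, and adaptation to unknown smoothness is known to cost a logarithmic factor at low regularity \cite{EL,GN}. Recent work treats norms of densities over general Nikolskii classes \cite{CGL,GL}.

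For observations on the unit sphere, Durastanti \cite{Du} considers the energies
\[
T_r(f)=\bigl\|(-\Delta_{\Sd})^{r/2}f\bigr\|_{L^2(\Sd)}^2,\qquad r\ge0,
\]
and estimates them by a split-sample quadratic form in empirical needlet coefficients. That work reports the mean squared error $n^{-4(s-r)/(2s+d+4r)}$ for bounded densities of Sobolev smoothness $s$. It also argues that a global resolution level suffices, because $T_r$ sees only the total energy of the coefficients.

We ask how far this rate can be improved, both in the original model and when the density is symmetric. Symmetry is a standard assumption for directional data: the von Mises--Fisher and Watson laws, among many others, are rotationally symmetric about an axis, which is usually unknown \cite{LV}. For kernel regression and for the convergence of empirical measures, invariance under a group replaces $d$ by the dimension $p$ of the orbit space \cite{TJ1,TJ2}. Adaptation to unknown symmetries in regression is studied in \cite{CA}. To our knowledge, the corresponding minimax problem for quadratic functionals has not been solved.

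We first show that the dimension of the orbit space does not determine the answer. For every closed non-transitive group and all $s>r$, the minimax risk is given by the formula in the abstract, which also involves the codimension $q$ of the smallest orbit. The new term is the larger of the two nonparametric terms when $s<(q-p)/2$. It comes from densities that concentrate near a small orbit, and a uniform bound on the density removes it. Boundedness thus has no effect on the rate without symmetry, but can change its exponent under symmetry. The upper bound rests on a Hardy-type inequality on the orbit space. The smallest orbit plays a similar role in the invariant Sobolev embeddings of Hebey and Vaugon \cite{HV}.

We then let the orientation of the group be unknown. For infinite groups and $s>(q-p)/2$, we prove that the exact price is a factor $\sqrt{\log n}$ in the effective sample size. Quadratic estimators, including the fixed-resolution estimators of \cite{Du}, gain nothing from such a symmetry. This parallels the failure of quadratic rules on sparse Besov balls found by Cai and Low \cite{CL1}. Finally, given the radius and a smoothness lower bound exceeding $\max\{r,(d-1)/2\}$, we adapt to the group and to $s$ at no further cost in the rate. For unknown orientation and $s\le(q-p)/2$, our upper and lower bounds differ by a power of $\log n$.

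Section~\ref{sec:geo} sets up the harmonic analysis and the geometry of orbits. Section~\ref{sec:known} treats a known group, and Section~\ref{sec:unknown} treats unknown orientations and groups. Section~\ref{sec:ex} gives examples. The proofs are in Section~\ref{sec:proofs}.

\section{Sobolev energies and orbit geometry on the sphere}\label{sec:geo}

Throughout, $d\ge2$, $0\le r<s$, $R>0$, and $n$ is sufficiently large. We write $\rho$ for geodesic distance and $\mu$, or $\mathrm dx$, for the uniform probability measure on $\Sd$. Densities are taken with respect to $\mu$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters and on the conjugacy class of the group. They do not depend on $n$, the scale, or the density.

\subsection{Spectral and needlet decompositions}

Let $\cH_\ell$ be the space of spherical harmonics of degree $\ell$, with projection $\Pi_\ell$, kernel $Z_\ell$, and eigenvalue $e_\ell=\ell(\ell+d-1)$ for $-\Delta$. Recall that $\dim\cH_\ell\asymp\ell^{d-1}$ for $\ell\ge1$. We set
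\[
T_r(f)=\sum_{\ell\ge1}e_\ell^r\|\Pi_\ell f\|_2^2,\qquad
\|g\|_{H^\sigma}^2=\sum_{\ell\ge0}(1+\ell)^{2\sigma}\|\Pi_\ell g\|_2^2 .
\]
For a density, $T_0(f)$ differs from $\int f^2$ by the known constant $1$. Let $\Sigma(s,R)$ be the set of densities with $T_s(f)\le R^2$. These sets decrease as $s$ grows.

Fix $B>1$ and a smooth needlet window $b$, supported in $[B^{-1},B]$, with $\sum_{j\ge0}b^2(\ell/B^j)=1$ for $\ell\ge1$. Define
\[
K_j(x,y)=\sum_\ell b^2(\ell/B^j)e_\ell^rZ_\ell(x,y),\qquad
\Theta_j(f)=\sum_\ell b^2(\ell/B^j)e_\ell^r\|\Pi_\ell f\|_2^2 .
\]
Then $T_r=\sum_j\Theta_j$, and $\Theta_j(f)\lesssim B^{-2j(s-r)}$ on $\Sigma(s,R)$.

We use the standard localization estimate \cite{DX,NPW}. If $\eta$ is smooth and compactly supported on $[0,\infty)$, and constant near $0$, then for all $L\ge1$ and $N>0$,
\begin{equation}\label{eq:loc}
\Bigl|\sum_\ell\eta(\ell/L)Z_\ell(x,y)\Bigr|\le C L^d(1+L\rho(x,y))^{-N}.
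\end{equation}
Here $C$ depends on $d$, $N$, the support of $\eta$ and finitely many of its derivatives. In particular, \eqref{eq:loc} holds for $B^{-2jr}K_j$ with $L=B^j$, uniformly in $j$.

\subsection{Orbits and invariant densities}

A \emph{symmetry group} will mean a closed subgroup $G\subset O(d+1)$ that is not transitive on $\Sd$. Put
\[
p=d-\max_x\dim(Gx),\qquad q=d-\min_x\dim(Gx).
\]
Then $1\le p\le q\le d$, and $p=d$ exactly when $G$ is finite. Let $\mathrm d\gamma$ be the Haar probability measure on $G$. The average $P_Gg(x)=\int g(\gamma x)\dd\gamma$ is an orthogonal projection that commutes with every $\Pi_\ell$. It therefore maps $\Sigma(s,R)$ onto
\[
\Sigma_G(s,R)=\{f\in\Sigma(s,R):P_Gf=f\}.
\]

We identify invariant sets and functions with sets and functions on $\Sd/G$, which carries the distance $\delta(x,y)=\rho(Gx,y)$. Write $V(x,t)=\mu\{y:\delta(x,y)<t\}$.

\begin{lemma}[Volumes of tubes]\label{lem:tubes}
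Uniformly in $x,y\in\Sd$ and $0<t\le t'$,
\[
\frac{V(x,t')}{t'^{\,q}}\lesssim\frac{V(x,t)}{t^q},\qquad
\int_G\mathbf 1\{\rho(\gamma x,y)<t\}\dd\gamma\lesssim\frac{t^d}{V(x,t)} .
\]
In particular, $\mu$ is doubling on $\Sd/G$, and $V(x,t)\gtrsim t^q$ for $t\le1$.
\end{lemma}

We need three classical facts about the orbit space. First, by the principal orbit theorem \cite{Br}, it has an open dense subset that is a $p$-dimensional manifold, over which the quotient map is a Riemannian submersion. Second, it is a compact $p$-dimensional Alexandrov space of nonnegative curvature. The Bishop and Bishop--Gromov inequalities therefore show that its $p$-dimensional Hausdorff measure $\nu$ gives mass $\asymp t^p$ to every ball of radius $t\le1$ \cite[Sections 10.2 and 10.6]{BBI}.

Third, like every compact doubling metric space, it has a system of dyadic cubes \cite{Ch,HK}. This means that there are scales $t_i=\tau^i$, with $0<\tau<1$, and nested finite Borel partitions $\cQ_i$, $i\ge0$, such that each $Q\in\cQ_i$ contains a ball of radius $ct_i$ and has diameter at most $Ct_i$. Consequently,
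\begin{equation}\label{eq:cubes}
\nu(Q)\asymp t_i^p,\qquad \mu(Q)\asymp V(x,t_i)\gtrsim t_i^q\qquad(x\in Q\in\cQ_i).
\end{equation}
By skipping generations, we may make $\tau$ as small as we wish without changing these constants.

The following two exponents govern the stochastic error:
\[
D=\max\{p/2,\ q/2-s\},\qquad h=\max\{1/4,\ q/2-s\}.
\]
We always have $h\le D$, and $h<D=p/2$ when $s>(q-p)/2$.

\begin{lemma}[Sobolev and Hardy inequalities under symmetry]\label{lem:hardy}
Every invariant polynomial $g$ of degree at most $L$, where $L\ge1$, satisfies
\begin{equation}\label{eq:nik}
\|g\|_\infty\lesssim L^{q/2}\|g\|_2 .
\end{equation}
Fix $\tau$ small enough. Let $f\in\Sigma_G(s,R)$ and put $F_Q=\mu(Q)^{-1}\int_Qf$. Then, for every invariant $g\in H^{h/2}$ and every $I\ge0$,
\begin{equation}\label{eq:hardy}
\int g^2f\lesssim\|g\|_{H^{h/2}}^2,\qquad
\max_{Q\in\cQ_I}F_Q\lesssim t_I^{-h},\qquad
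\sum_{Q\in\cQ_I}F_Q^2\lesssim t_I^{-2D}.
\end{equation}
\end{lemma}

The last inequality is the main analytic ingredient. It has no logarithmic loss at the transition $s=(q-p)/2$.

\section{Estimation under a known symmetry}\label{sec:known}

\subsection{Statistical model and construction of the estimator}

We observe independent $X_1,\dots,X_n$ with density $f$. The minimax risk over a class $\mathcal F$ is
\[
\cR_n(\mathcal F)=\inf_{\widehat T}\sup_{f\in\mathcal F}\E_f\bigl(\widehat T-T_r(f)\bigr)^2 .
\]
Put $m=\lfloor n/2\rfloor$ and $K_j^G(x,y)=\int K_j(\gamma x,y)\dd\gamma$. This kernel is symmetric and is invariant in each variable. Define
\[
\widehat\Theta_j^G=\frac1{m^2}\sum_{i=1}^m\sum_{i'=m+1}^{2m}K_j^G(X_i,X_{i'}),\qquad
\widehat T_G^{(J)}=\sum_{j\le J}\widehat\Theta_j^G .
\]
For the trivial group this is the needlet estimator of \cite{Du}, after summing over cubature points.

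For any density $f$, Hoeffding's decomposition gives
\begin{equation}\label{eq:hoeff}
\widehat\Theta_j^G=\Theta_j(P_Gf)+A_j^G+U_j^G,\qquad
A_j^G=\frac1m\sum_{i\le2m}\bigl(g_j(X_i)-\E_fg_j(X_1)\bigr).
\end{equation}
Here $g_j=\int K_j^G(\cdot,y)f(y)\dd y$, and $U_j^G$ is defined like $\widehat\Theta_j^G$ with the kernel centered in each variable.

\begin{lemma}[Bounds for the averaged kernel]\label{lem:kernel}
Let $L=B^j$. For every $f\in\Sigma(s,R)$, invariant or not,
\begin{gather*}
\|K_j^G\|_\infty\lesssim L^{2r+q},\qquad
\sup_x\int|K_j^G(x,y)|f(y)\dd y\lesssim L^{2r+h},\\
\|K_j^G\|_{L^2(f\otimes f)}\lesssim L^{2r+D}.
\end{gather*}
If $f\le M$, the last bound holds with $p/2$ in place of $D$. Moreover, $\int K_j^G(x,x)\dd x\lesssim L^{2r+p}$.
\end{lemma}

\subsection{Minimax risk bounds}

\begin{theorem}[Minimax rates under a known symmetry]\label{thm:known}
For every symmetry group $G$, all $0\le r<s$, and $R>0$,
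\[
\cR_n\bigl(\Sigma_G(s,R)\bigr)\asymp n^{-8(s-r)/(4s+p)}+n^{-8(s-r)/(2s+q)}+n^{-1}.
\]
For every fixed $M>1$,
\[
\cR_n\bigl(\Sigma_G(s,R)\cap\{f\le M\}\bigr)\asymp n^{-8(s-r)/(4s+p)}+n^{-1}.
\]
These rates are attained by $\widehat T_G^{(J)}$ with $B^{J(2s+D)}\asymp n$ and $B^{J(2s+p/2)}\asymp n$, respectively.
\end{theorem}

The first term comes from small oscillations across the largest orbits. The second comes from a mass of order $1/n$ placed around a smallest orbit, which the sample may miss entirely.

\begin{remark}[The model without symmetry]
For the trivial group, $p=q=d$, and both risks have the Bickel--Ritov order $n^{-8(s-r)/(4s+d)}+n^{-1}$. The rate $n^{-4(s-r)/(2s+d+4r)}$, described as minimax in \cite{Du}, can therefore be improved by a power of $n$ when $s<4r+d/2$. When $s>4r+d/2$, it is faster than $n^{-1}$ and cannot hold uniformly on a Sobolev ball. We use none of the risk bounds of \cite{Du}.
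\end{remark}

\section{Adaptation to an unknown symmetry}\label{sec:unknown}

\subsection{The price of an unknown orientation}

Write $G_u=uGu^{-1}$ for $u\in O(d+1)$, and set
\[
\Sigma_G^*(s,R)=\bigcup_u\Sigma_{G_u}(s,R).
\]
Averaging can only remove energy. Indeed, $\Theta_j(P_{G_u}f)\le\Theta_j(f)$, with equality at the correct orientation. This suggests the estimators
\[
\overline\Theta_j^G=\max_u\widehat\Theta_j^{G_u},\qquad
\overline T_G^{(J)}=\sum_{j\le J}\overline\Theta_j^G .
\]
Their errors are controlled by $\overline A_j^G=\max_u|A_j^{G_u}|$ and $\overline U_j^G=\max_u|U_j^{G_u}|$. For random variables, $\|\cdot\|_k$ denotes the $L^k$ norm under $f$.

\begin{lemma}[Fluctuations across orientations]\label{lem:max}
There is a constant $C_G\ge1$, depending also on $r,s,R$ and the window, with the following property. If $f\in\Sigma(s,R)$, $L=B^j$, $L^{s+q/2}\le n$, and $k\ge j+2$, then
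\[
\|\overline U_j^G\|_k\le C_G\frac{L^{2r}}n\bigl(\sqrt k\,L^D+k^2L^h\bigr),\qquad
\|\overline A_j^G\|_k\le C_G\,k\Bigl(\frac{\Theta_j(f)L^{2r+h}}n\Bigr)^{1/2}.
\]
\end{lemma}

\begin{theorem}[Minimax rates under an unknown orientation]\label{thm:orient}
Let $G$ be an infinite symmetry group, and let $0\le r<s$ and $R>0$. If $s>(q-p)/2$, then
\[
\cR_n\bigl(\Sigma_G^*(s,R)\bigr)\asymp\Bigl(\frac{\sqrt{\log n}}n\Bigr)^{8(s-r)/(4s+p)}+\frac1n .
\]
If $s\le(q-p)/2$, then
\[
\cR_n\bigl(\Sigma_G(s,R)\bigr)\le\cR_n\bigl(\Sigma_G^*(s,R)\bigr)\lesssim(\log n)^4\,\cR_n\bigl(\Sigma_G(s,R)\bigr).
\]
\end{theorem}

Call an estimator \emph{quadratic} if it has the form $\sum_{i<i'}w_{ii'}(X_i,X_{i'})$ with deterministic kernels $w_{ii'}\in L^2(\mu\otimes\mu)$. This allows constant and linear terms, sample splitting, and arbitrary deterministic weights on needlet or harmonic coefficients.

\begin{proposition}[Quadratic estimators do not benefit]\label{prop:quad}
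For every symmetry group $G$, all $0\le r<s$, and $R>0$,
\[
\inf_{\widehat T\ \mathrm{quadratic}}\ \sup_{f\in\Sigma_G^*(s,R)}\E_f\bigl(\widehat T-T_r(f)\bigr)^2\gtrsim n^{-8(s-r)/(4s+d)}+n^{-1}.
\]
\end{proposition}

Thus quadratic estimators lose a power of $n$ whenever $G$ is infinite and $s<2r+d/4$.

\subsection{Adaptive risk bounds}

We now suppose that neither $G$ nor $s$ is known. We assume knowledge of $R$ and of a lower bound
\[
s\ge s_0>\max\{r,(d-1)/2\}.
\]
The estimator uses penalized maximization, as in \cite{CL2,LM}, separately at each resolution level.

A compact Lie group has countably many conjugacy classes of closed subgroups \cite{Pa}. Let $G^{(1)},G^{(2)},\dots$ represent the classes of symmetry groups, with $G^{(1)}$ trivial. Let $C_G$ be the constant of Lemma~\ref{lem:max} for smoothness $s_0$. Call $G=G^{(i)}$ \emph{active at level $j$} if
\[
\max\{i,C_G\}\le j+C_{G^{(1)}}\qquad\text{and}\qquad B^{j(2s_0+p(G)/2)}\le n .
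\]
Put $h_0=\max\{1/4,d/2-s_0\}$, which is less than $1/2$, and $k_n=2+\log_Bn+2\log n$. Define
\begin{gather*}
\omega_j(G)=5C_G^2\,\frac{B^{2jr}}n\bigl(\sqrt{k_n}\,B^{jp(G)/2}+k_n^2B^{jh_0}\bigr),\\
\widetilde\Theta_j=\max_{G\text{ active at }j}\bigl(\overline\Theta_j^G-\omega_j(G)\bigr)_+,\qquad
\widetilde T=\min\Bigl\{R^2,\sum_j\widetilde\Theta_j\Bigr\},
\end{gather*}
where an empty maximum is zero.

\begin{theorem}[Adaptation to the group and the smoothness]\label{thm:adapt}
Fix $r\ge0$, $R>0$ and $s_0>\max\{r,(d-1)/2\}$. For every symmetry group $G$ and every $s\ge s_0$,
\[
\sup_{f\in\Sigma_G^*(s,R)}\E_f\bigl(\widetilde T-T_r(f)\bigr)^2\lesssim\Bigl(\frac{\sqrt{\log n}}n\Bigr)^{8(s-r)/(4s+p)}+\frac1n ,
\]
with a constant that may depend on $G$ and $s$. For every infinite $G$, this is the minimax rate on $\Sigma_G^*(s,R)$.
\end{theorem}

\begin{remark}[Scope of the adaptive result]
For an infinite group, the logarithm is already needed to find the orientation. It also covers the usual price of not knowing $s$. We do not compute the constants $C_G$, and we make no claim about computational efficiency.
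\end{remark}

\section{Illustrative examples}\label{sec:ex}

By Theorem~\ref{thm:known}, the risk under a known symmetry has order $n^{-1}$ exactly when
\[
s\ge\max\{2r+p/4,\ 4r/3+q/6\}.
\]
For uniformly bounded densities, only the first condition remains. Table~\ref{tab} lists these thresholds for $r=0$. In its last two rows the orbit space is an interval, yet the thresholds for the full Sobolev ball differ.

\begin{table}[ht]
\centering
\caption{Smallest smoothness for root-$n$ estimation of $\int f^2$ under a known symmetry.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$G$ & $p$ & $q$ & Sobolev ball & with $f\le M$\\
\midrule
finite & $d$ & $d$ & $d/4$ & $d/4$\\
Hopf circle, $d$ odd & $d-1$ & $d-1$ & $(d-1)/4$ & $(d-1)/4$\\
$O(k)\times O(d+1-k)$, $2\le k\le\frac{d+1}2$ & $1$ & $d+1-k$ & $(d+1-k)/6$ & $1/4$\\
$O(d)$, symmetry about an axis & $1$ & $d$ & $d/6$ & $1/4$\\
\bottomrule
\end{tabular}
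\end{table}

Consider next the Dirichlet energy, $r=1$, with $s=2$. On $\mathbb S^2$, the rate reported in \cite{Du} is $n^{-2/5}$, and the minimax rate without symmetry is $n^{-4/5}$. Symmetry about a known axis gives $n^{-8/9}$. An unknown axis gives $(\sqrt{\log n}/n)^{8/9}$, while quadratic estimators remain at $n^{-4/5}$. On $\mathbb S^9$, a known axis gives $n^{-8/13}$ on the Sobolev ball and $n^{-8/9}$ for uniformly bounded densities.

\section{Proofs}\label{sec:proofs}

We prove the geometric and analytic lemmas first, and then the statistical results in the order in which they were stated.

\begin{proof}[Proof of Lemma~\ref{lem:tubes}]
Since $V(x,t)\asymp1$ for $t\ge1$, we may assume $t'\le1$. Let $N(x,t)$ be the largest size of a $t$-separated subset of $Gx$. Packing and covering by caps give $V(x,t)\asymp t^dN(x,t)$.

For each $y_0\in\Sd$, choose $Y_1,\dots,Y_{d-q}$ in the Lie algebra of $G$ such that the vectors $Y_iy_0$ are independent. The map $z\mapsto\exp(\sum z_iY_i)y$ is bi-Lipschitz on a small cube around $0$, uniformly for $y$ near $y_0$. By compactness, for $t\le t'/3$ and every $y$, the cap of radius $t'/3$ around $y$ contains $\gtrsim(t'/t)^{d-q}$ points of $Gy$ that are $t$-separated. Apply this at each point of a $t'$-separated subset of $Gx$ to get
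\[
N(x,t)\gtrsim(t'/t)^{d-q}N(x,t').
\]
For $t'/3<t\le t'$, this follows from monotonicity. The first claim follows.

A cap of radius $t$ that meets $Gx$ lies in a cap of radius $2t$ centered on $Gx$. All caps of the latter kind have the same mass under the image of Haar measure, and $N(x,4t)\gtrsim t^{-d}V(x,t)$ of them are disjoint. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
\textit{Polynomials.} Let $Q_i(x)$ be the cube of $\cQ_i$ containing $x$, and let $g$ be invariant of degree at most $L=1/t_i$. Every orbit in $Q_i(x)$ has a point within $C/L$ of $x$. Reproduce $g$ with the kernel in \eqref{eq:loc}, taking $\eta=1$ on $[0,1]$. This gives
\[
\sup_{Q_i(x)}|g|\lesssim\int L^d(1+L\rho(x,y))^{-d-1}|g(y)|\dd y .
\]
By Schur's test,
\begin{equation}\label{eq:pp}
\sum_{Q\in\cQ_i}\mu(Q)\sup_Qg^2\lesssim\|g\|_2^2 .
\end{equation}
Together with \eqref{eq:cubes}, this proves \eqref{eq:nik}.

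\textit{Sobolev inequality.} We use the splitting argument of \cite{CX}. Let $0<\sigma<q/2$ and $\kappa=2q/(q-2\sigma)$. Suppose that $g$ is invariant and $\|g\|_{H^\sigma}=1$. Summing \eqref{eq:nik} over dyadic bands shows that its part $g_{\le L}$ of degree at most $L$ satisfies $\|g_{\le L}\|_\infty\le CL^{q/2-\sigma}$ for $L\ge1$. For $y\ge2C$, define $L_y$ by $CL_y^{q/2-\sigma}=y/2$. Chebyshev's inequality and Fubini's theorem give
\[
\|g\|_\kappa^\kappa\lesssim1+\int_{2C}^\infty y^{\kappa-3}\|g-g_{\le L_y}\|_2^2\dd y
\lesssim1+\sum_\ell\ell^{2\sigma}\|\Pi_\ell g\|_2^2\lesssim1,
\]
since $(q/2-\sigma)(\kappa-2)=2\sigma$.

Taking $\sigma=q/2-h\le s$ yields $\|f\|_{q/h}\lesssim1$. Taking $\sigma=h/2$ yields $\|g\|_{2q/(q-h)}\lesssim\|g\|_{H^{h/2}}$. H\"older's inequality now gives the first bound in \eqref{eq:hardy}, and also $F_Q\lesssim\mu(Q)^{-h/q}\lesssim t_I^{-h}$.

\textit{Hardy inequality.} Define
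\[
W_i(x)=\max_{i'\le i}\ t_{i'}^{-q}\mu(Q_{i'}(x)).
\]
This function is constant on the cubes of $\cQ_i$ and is nondecreasing in $i$. Lemma~\ref{lem:tubes} gives $W_i(x)\asymp t_i^{-q}\mu(Q_i(x))\gtrsim1$, with constants independent of $\tau$.

Suppose that $q>p$. A cube $Q\in\cQ_i$ has $\lesssim\tau^{-p}$ children, so one of them has $\mu$-measure $\gtrsim\tau^p\mu(Q)$. On this child, $W_{i+1}\ge c\tau^{p-q}W_i$. Fix $\tau$ such that $c\tau^{p-q}\ge2$. The child carries at least a fixed fraction of $\nu(Q)$, and $W_{i+1}\ge W_i$ on the other children. Hence
\[
\int_QW_{i+1}^{-1}\dd\nu\le\lambda\int_QW_i^{-1}\dd\nu
\]
for a fixed $\lambda<1$. Iterating, we obtain
\begin{equation}\label{eq:decay}
\int_QW_{i'}^{-1}\dd\nu\lesssim\lambda^{i'-i}\nu(Q)\qquad(Q\in\cQ_i,\ i'\ge i).
\end{equation}

For any $q\ge p$, write $f=f_0+\dots+f_I+f'$. Here $f_0$ contains the degrees at most $1$, and $f_i$ contains those in $(1/t_{i-1},1/t_i]$. By Cauchy--Schwarz, the squared averages of $f'$ over the cubes of $\cQ_I$ sum to at most $Ct_I^{-q}\|f'\|_2^2\lesssim t_I^{2s-q}$. Put $a_i(x)=\sup_{Q_i(x)}|f_i|$. Then
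\begin{equation}\label{eq:split}
\sum_{Q\in\cQ_I}F_Q^2\lesssim t_I^{2s-q}+t_I^{-p}\int\Bigl(\sum_{i\le I}a_i\Bigr)^2\dd\nu .
\end{equation}
By \eqref{eq:cubes} and \eqref{eq:pp},
\[
\int a_i^2\dd\nu\lesssim\int a_i^2W_i\dd\nu\lesssim\xi_i^2,\qquad\text{where }\xi_i^2=t_i^{p-q}\|f_i\|_2^2 .
\]
If $q=p$, the integral in \eqref{eq:split} is $\lesssim(\sum_i\|f_i\|_2)^2\lesssim1$, because $s>0$. If $q>p$ and $i\le i'$, then \eqref{eq:decay} gives
\[
\int a_ia_{i'}\dd\nu\le\Bigl(\int a_i^2W_{i'}^{-1}\dd\nu\Bigr)^{1/2}\Bigl(\int a_{i'}^2W_{i'}\dd\nu\Bigr)^{1/2}
\lesssim\lambda^{(i'-i)/2}\xi_i\xi_{i'} .
\]
The integral in \eqref{eq:split} is then $\lesssim\sum_{i\le I}\xi_i^2\lesssim\max\{1,t_I^{p-q+2s}\}$, since $\sum_it_i^{-2s}\|f_i\|_2^2\lesssim1$. In both cases, the right side of \eqref{eq:split} is $\lesssim t_I^{-2D}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Apply \eqref{eq:loc} with $N=d+p+1$, and split the Haar integral according to the dyadic size of $L\rho(\gamma x,y)$. Lemma~\ref{lem:tubes} gives
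\[
|K_j^G(x,y)|\lesssim\frac{L^{2r}}{V(x,1/L)}\sum_{\substack{l\ge0\\2^l>L\delta(x,y)}}2^{-l(p+1)}
\lesssim\frac{L^{2r}(1+L\delta(x,y))^{-p-1}}{V(x,1/L)} .
\]
Choose $I$ with $t_I\asymp1/L$. Since the kernel is symmetric, for $x\in Q$, $y\in Q'$ and $Q,Q'\in\cQ_I$ we have
\[
|K_j^G(x,y)|\lesssim\frac{L^{2r}\theta_{QQ'}}{\max\{\mu(Q),\mu(Q')\}},\qquad
\theta_{QQ'}=(1+L\delta(Q,Q'))^{-p-1}.
\]
The volume estimates for $\nu$ give $\#\cQ_I\lesssim L^p$ and $\sum_{Q'}\theta_{QQ'}\lesssim1$. The uniform bound and the diagonal bound follow.

Replacing $f$ by $P_Gf$ does not change the other two integrals. They satisfy
\[
\int|K_j^G(x,y)|f(y)\dd y\lesssim L^{2r}\max_QF_Q,\qquad
\|K_j^G\|^2_{L^2(f\otimes f)}\lesssim L^{4r}\sum_{Q,Q'}\theta_{QQ'}F_QF_{Q'} .
\]
The last sum is $\lesssim\sum_QF_Q^2$. Apply \eqref{eq:hardy}, or use $F_Q\le M$ in the bounded case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
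\textit{Upper bounds.} Let $L=B^J$. The bias is $\lesssim L^{-2(s-r)}$. Since $\|U_j^G\|_2\le m^{-1}\|K_j^G\|_{L^2(f\otimes f)}$, Lemmas~\ref{lem:hardy} and~\ref{lem:kernel} give
\[
\Bigl\|\sum_{j\le J}U_j^G\Bigr\|_2\lesssim\frac{L^{2r+D}}n,\qquad
\Bigl\|\sum_{j\le J}A_j^G\Bigr\|_2^2\lesssim\frac1n\Bigl\|\sum_{j\le J}g_j\Bigr\|_{H^{h/2}}^2\lesssim\frac{1+L^{4r+D-2s}}n .
\]
For $L^{2s+D}\asymp n$, the risk is $\lesssim L^{-4(s-r)}+n^{-1}$, as required. If $f\le M$, the same argument applies with $p/2$ in place of $D$, using $\int g^2f\le M\|g\|_2^2$.

\textit{Reduction of the lower bounds.} We use the usual second moment method for mixtures (see \cite{IS}). Let $\mathsf r^2$ be the maximal risk of an estimator $\widehat T$. Let $\E_0$ refer to the uniform density, for which $T_r=0$. Suppose that $\Lambda$ is the likelihood ratio of a mixture of sampling laws from the class, all with $T_r\ge y$. Then
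\begin{equation}\label{eq:mix}
y-\mathsf r\le\E_0[\Lambda\widehat T]\le\mathsf r\,(\E_0\Lambda^2)^{1/2}.
\end{equation}
Thus $\E_0\Lambda^2\lesssim1$ implies $\mathsf r\gtrsim y$.

\textit{Largest orbits.} A chart in the principal part of $\Sd/G$ gives a proper submersion $\pi$ from an invariant open set onto $(-1,2)^p$, whose fibers are orbits. For an integer $L$ and $\alpha\in\{0,\dots,L-1\}^p$, put
\[
E_\alpha=\pi^{-1}\bigl((\alpha+(0,1)^p)/L\bigr).
\]
These invariant sets are disjoint, have measure $\asymp L^{-p}$, and have $\delta$-diameter $\lesssim1/L$.

Fix a nonzero $\chi\in C_c^\infty((0,1)^p)$ and let $\chi_\alpha=\chi(L\pi-\alpha)$, extended by zero. Then $\|\chi_\alpha\|_2^2\asymp L^{-p}$ and $\|\nabla\chi_\alpha\|_2^2\asymp L^{2-p}$. Jensen's inequality for the spectral measure gives $\|\Delta^d\chi_\alpha\|_2\gtrsim L^{2d-p/2}$. For each fixed integer $i\ge0$, the function $\phi_{\alpha,i}=\Delta^i\chi_\alpha/\|\Delta^d\chi_\alpha\|_2$ is therefore invariant, is supported in $E_\alpha$, and satisfies
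\begin{equation}\label{eq:bumps}
\|\phi_{\alpha,i}\|_\infty\lesssim L^{2(i-d)+p/2},\qquad\|\phi_{\alpha,i}\|_2\lesssim L^{2(i-d)} .
\end{equation}
The functions $\phi_\alpha=\phi_{\alpha,d}$ are orthonormal and have mean zero. For signs $\varepsilon_\alpha$ and a small fixed $a\in(0,1/2]$, define
\[
v_\varepsilon=aL^{-s-p/2}\sum_\alpha\varepsilon_\alpha\phi_\alpha .
\]
Then $\|v_\varepsilon\|_2=aL^{-s}$ and $\|v_\varepsilon\|_\infty\lesssim aL^{-s}$. By \eqref{eq:bumps},
\[
\sum_{\ell\ge1}e_\ell^{2(i-d)}\|\Pi_\ell v_\varepsilon\|_2^2\lesssim L^{4(i-d)}\|v_\varepsilon\|_2^2 .
\]
Applying Jensen's inequality, first with $i$ large and then with $i=0$, gives
\begin{equation}\label{eq:gap}
T_s(1+v_\varepsilon)\lesssim a^2,\qquad T_r(1+v_\varepsilon)\gtrsim a^2L^{-2(s-r)} .
\end{equation}
For small $a$, every $1+v_\varepsilon$ belongs to $\Sigma_G(s,R)\cap\{f\le M\}$.

Let $\varepsilon,\varepsilon'$ be independent uniform sign vectors. If a matrix $\Gamma$ has singular values $\sigma_i\le1$, and $0\le z\le1/2$, then
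\begin{equation}\label{eq:chaos}
\E\exp(z\,\varepsilon^{\!\top}\Gamma\varepsilon')\le\prod_i(1-z^2\sigma_i^2)^{-1/2}\le\exp\bigl(z^2\|\Gamma\|_{\mathrm{HS}}^2\bigr).
\end{equation}
Indeed, $\cosh x\le e^{x^2/2}$ allows us to replace each sign vector by a standard Gaussian vector. Take $L=\lceil n^{1/(2s+p/2)}\rceil$ and $z=na^2L^{-2s-p}$. The uniform mixture over signs satisfies
\[
\E_0\Lambda^2=\E\bigl(1+\langle v_\varepsilon,v_{\varepsilon'}\rangle\bigr)^n\le\exp(z^2L^p)\le e .
\]
By \eqref{eq:mix} and \eqref{eq:gap}, $\mathsf r^2\gtrsim n^{-8(s-r)/(4s+p)}$ for both classes.

\textit{Smallest orbit.} Let $Gx_0$ have codimension $q$, so that $V(x_0,t)\lesssim t^q$. Put $L=n^{1/(s+q/2)}$. Take a smooth density $\zeta_0$, supported in the cap of radius $1/L$ around $x_0$, with $|\Delta^i\zeta_0|\lesssim L^{d+2i}$. Let $\zeta=P_G\zeta_0$. By Lemma~\ref{lem:tubes}, $|\Delta^i\zeta|\lesssim L^{q+2i}$, and the support of $\zeta$ has measure $\lesssim L^{-q}$. Interpolation and Cauchy--Schwarz give
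\[
T_s(\zeta)\lesssim L^{2s+q},\qquad\|\zeta\|_2^2\gtrsim L^q .
\]
The low-frequency part $g=\zeta_{\le cL}$ satisfies $\|g\|_2^2=\int g\zeta\le\|g\|_\infty$. Hence \eqref{eq:nik} gives $\|g\|_2^2\lesssim(cL)^q$. Choosing $c$ small shows that $T_r(\zeta)\gtrsim L^{2r+q}$.

For small $a$, the density $f=1+(a/n)(\zeta-1)$ thus belongs to $\Sigma_G(s,R)$, and $T_r(f)\gtrsim L^{-2(s-r)}$. Since $f^{\otimes n}\ge(1-a/n)^n\ge1/2$,
\[
T_r(f)\le(\E_0\widehat T^2)^{1/2}+\bigl(\E_0(\widehat T-T_r(f))^2\bigr)^{1/2}\le(1+\sqrt2)\,\mathsf r .
\]
This gives $\mathsf r^2\gtrsim n^{-8(s-r)/(2s+q)}$ on $\Sigma_G(s,R)$.

\textit{Parametric term.} Fix a nonzero smooth invariant function $\phi$ with mean zero. For small fixed $a>0$, the densities $1+a\phi$ and $1+(a+n^{-1/2})\phi$ belong to both classes. Their product laws have bounded $\chi^2$-divergence, and their energies differ by $\asymp n^{-1/2}$. The argument of \eqref{eq:mix}, centered at the first density, gives $\mathsf r^2\gtrsim n^{-1}$.
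\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $w$ be a bounded symmetric kernel, centered in each variable. The moment inequality of Gin\'e, Lata\l a and Zinn \cite[Section 3]{GLZ} states that, for $k\ge2$,
\begin{multline*}
\Bigl\|\sum_{i\le m<i'\le2m}w(X_i,X_{i'})\Bigr\|_k\le C\Bigl(\sqrt k\,m\|w\|_{L^2(f\otimes f)}+km\|w\|_{L^2(f)\to L^2(f)}\\
+k^{3/2}\sqrt m\,\sup_x\|w(x,\cdot)\|_{L^2(f)}+k^2\|w\|_\infty\Bigr),
\end{multline*}
with an absolute constant $C$. Centering a kernel increases these four norms by at most a constant factor. By Lemma~\ref{lem:kernel} and Schur's test, for $L^{-2r}K_j^G$ they are respectively $\lesssim L^D$, $L^h$, $L^{(q+h)/2}$ and $L^q$. Our assumption gives $L^q/n\le L^{q/2-s}\le L^h$. This proves the stated bound for $U_j^G$.

Next, $\|g_j\|_2^2\lesssim L^{2r}\Theta_j(f)$. Since $g_j$ is invariant, Lemma~\ref{lem:hardy} gives
\[
\int g_j^2f=\int g_j^2P_Gf\lesssim L^{2r+h}\Theta_j(f),\qquad\|g_j\|_\infty^2\lesssim L^{2r+q}\Theta_j(f).
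\]
Bernstein's inequality in moment form reads $\|A_j^G\|_k\lesssim(k\int g_j^2f/n)^{1/2}+k\|g_j\|_\infty/n$. This proves the stated bound for $A_j^G$. Both bounds hold for every $G_u$ with the same constants, because $\Sigma(s,R)$ is rotation invariant.

Finally, $K_j^{G_u}(x,y)=K_j^G(u^\top x,u^\top y)$. Thus $A_j^{G_u}$ and $U_j^{G_u}$ are polynomials of degree at most $2BL$ in the entries of $u$. Along rotations in a coordinate plane they are trigonometric polynomials of that degree. By Bernstein's inequality for derivatives, their gradients on $O(d+1)$ are at most $CL$ times their suprema. Each supremum is therefore at most twice the maximum over a fixed net with $\lesssim L^{d(d+1)/2}$ points. For $k\ge j+2$, the $k$th root of this cardinality is bounded, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orient}]
\textit{Upper bounds.} For $f\in\Sigma_G^*(s,R)$, we have $\max_u\Theta_j(P_{G_u}f)=\Theta_j(f)$. Hence \eqref{eq:hoeff} gives $|\overline\Theta_j^G-\Theta_j(f)|\le\overline A_j^G+\overline U_j^G$. Let $L=B^J$ satisfy $L^{2s+D}\le n$. Lemma~\ref{lem:max}, with $k=j+2$, yields
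\begin{multline*}
\|\overline T_G^{(J)}-T_r(f)\|_2\lesssim L^{-2(s-r)}+\frac{\sqrt J\,L^{2r+D}}n\\
+\sum_{j\le J}\Bigl(\frac{(j+2)^2B^{j(2r+h)}}n+\frac{(j+2)B^{j(2r-s+h/2)}}{\sqrt n}\Bigr).
\end{multline*}
If $s>(q-p)/2$, then $h<D=p/2$, and the sum is
\[
\lesssim\frac{L^{2r+D}}n+\frac{1+L^{2r-s+D/2}}{\sqrt n}\lesssim L^{-2(s-r)}+n^{-1/2}.
\]
Choose $L^{2s+D}\asymp n/\sqrt{\log n}$. If $s\le(q-p)/2$, the same bound for the sum holds with an extra factor $J^2$, and we choose $L^{2s+D}\asymp n$.

Since $\Sigma_G(s,R)\subset\Sigma_G^*(s,R)$, it remains to prove the logarithmic lower bound. We construct polynomially many orientations whose perturbations are almost orthogonal.

\textit{A rotation that moves the orbits.} Let $G^0$ be the identity component of $G$. Since $G$ is not transitive, there is a nonzero invariant harmonic $\Phi$ of some degree $\ell_0\ge1$. We claim that, for some skew-symmetric matrix $Y$, the function
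\[
\Psi(x)=\langle\nabla\Phi(x),Yx\rangle
\]
is not $G^0$-invariant, where $\nabla$ is the spherical gradient.

Otherwise, the bivector $x\wedge\nabla\Phi(x)$ would be constant along $G^0$-orbits. Wherever $\nabla\Phi(x)\ne0$, the orbit $G^0x$ would then lie in the plane spanned by $x$ and $\nabla\Phi(x)$. Its tangent vectors at $x$ are orthogonal to both of these vectors, so they would vanish. The Lie algebra of $G$ would annihilate a nonempty open subset of $\Sd$, and $G$ would be finite. This proves the claim.

For this $Y$, the real analytic function $\Psi(\gamma x)-\Psi(x)$ does not vanish identically on any component of $G\times\Sd$. Indeed, invariance under every element of a coset of $G^0$ implies invariance under $G^0$. We apply the standard sublevel estimate for such functions on a compact analytic manifold, which follows locally from the Weierstrass preparation theorem. It gives $c>0$ such that
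\begin{equation}\label{eq:sub}
\iint\mathbf 1\{|\Psi(\gamma x)-\Psi(x)|\le y\}\dd\gamma\dd x\lesssim y^{c}\qquad(y>0).
\end{equation}

\textit{Almost orthogonality.} Use the sets $E_\alpha$ and the functions $\phi_\alpha$ from the proof of Theorem~\ref{thm:known}. Let $u=e^{tY}$ with $L^{-1/2}\le|t|\le L^{-1/4}$, and put $\Gamma_{\alpha\beta}=\langle\phi_\alpha,\phi_\beta\circ u\rangle$. By \eqref{eq:bumps},
\[
\|\Gamma\|_{\mathrm{HS}}^2\lesssim L^{2p}\sum_{\alpha,\beta}\mu(E_\alpha\cap u^{-1}E_\beta)^2 .
\]
If $x,y\in E_\alpha\cap u^{-1}E_\beta$, then both $|\Phi(x)-\Phi(y)|$ and $|\Phi(ux)-\Phi(uy)|$ are $\lesssim1/L$. Since $\Phi\circ u=\Phi+t\Psi+O(t^2)$, it follows that $|\Psi(x)-\Psi(y)|\le CL^{-1/4}$. Thus
\[
\|\Gamma\|_{\mathrm{HS}}^2\lesssim L^{2p}\sum_\alpha\iint_{E_\alpha\times E_\alpha}\mathbf 1\{|\Psi(x)-\Psi(y)|\le CL^{-1/4}\}\dd x\dd y .
\]
Because $E_\alpha$ is invariant, we may replace $y$ by $\gamma y$ and average over $\gamma\in G$. The orbit of $y$ passes within $C/L$ of $x$. By right invariance of Haar measure, we may then replace $\gamma y$ by $\gamma x$, after enlarging $C$. Integrating in $y$ and applying \eqref{eq:sub} gives
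\begin{equation}\label{eq:orth}
\|\Gamma\|_{\mathrm{HS}}^2\lesssim L^{p-c/4}.
\end{equation}

\textit{The mixture.} Set
\[
L=\bigl\lceil(n/\sqrt{\log n})^{1/(2s+p/2)}\bigr\rceil,\qquad N=\lfloor L^{1/4}\rfloor,\qquad u_l=\exp(lL^{-1/2}Y)\quad(1\le l\le N).
\]
Mix the sampling laws of $1+v_\varepsilon\circ u_l\in\Sigma_G^*(s,R)$ uniformly over $\varepsilon$ and $l$. For $z=na^2L^{-2s-p}$ we have $z\to0$ and $z^2L^p\le a^4\log n$. The matrix of inner products of two orthonormal systems has operator norm at most one. Apply \eqref{eq:chaos} to each pair of orientations, using \eqref{eq:orth} for distinct ones. This gives
\[
\E_0\Lambda^2\le N^{-1}n^{a^4}+\exp\bigl(CL^{-c/4}\log n\bigr).
\]
The right side is bounded if $a$ is small. Equations \eqref{eq:mix} and \eqref{eq:gap} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quad}]
The term $n^{-1}$ follows from Theorem~\ref{thm:known}.

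\textit{Invariant multiplicities.} Let $N_\ell=\dim P_G\cH_\ell$. The diagonal bound in Lemma~\ref{lem:kernel} bounds the trace of $K_j^G$. Summing over levels gives $\sum_{\ell\le L}N_\ell\lesssim L^p$.

Let $\Phi\ne0$ be an invariant harmonic of degree $\ell_0\ge1$. The map $g\mapsto\Pi_{\ell+\ell_0}(\Phi g)$ is injective on $P_G\cH_\ell$. To see this, regard harmonics as homogeneous polynomials. If the image of $g$ vanishes, then $|x|^2$ divides $\Phi g$. But $|x|^2$ is prime and divides no nonzero harmonic polynomial, so $g=0$. Therefore $N_\ell\le N_{\ell+\ell_0}$, and
\[
N_\ell\le\frac1\ell\sum_{i=0}^{\ell-1}N_{\ell+i\ell_0}\lesssim\ell^{p-1}\qquad(\ell\ge1).
\]

\textit{The quadratic part of the likelihood.} Take $L=\lceil n^{1/(2s+d/2)}\rceil$. Mix the sampling laws of $1+v_\varepsilon\circ u$ over uniform signs and a Haar-distributed $u\in O(d+1)$. For a quadratic estimator, $\Lambda$ may be replaced in \eqref{eq:mix} by its orthogonal projection onto the quadratic statistics. Since $v_\varepsilon$ has integral zero and a symmetric law, this projection is
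\[
\Lambda_2=1+\sum_{i<i'}S(X_i,X_{i'}),\qquad S(x,y)=\E\,v_\varepsilon(ux)v_\varepsilon(uy).
\]
By rotation invariance, $S=\sum_{\ell\ge1}c_\ell Z_\ell/\dim\cH_\ell$, where $c_\ell=\E\|\Pi_\ell v_\varepsilon\|_2^2$.

Expand $\Pi_\ell\phi_\alpha$ in an orthonormal basis of $P_G\cH_\ell$. Bessel's inequality for the orthogonal families $(\phi_{\alpha,0})$ and $(\phi_{\alpha,2d})$, together with \eqref{eq:bumps}, gives
\[
c_\ell=a^2L^{-2s-p}\sum_\alpha\|\Pi_\ell\phi_\alpha\|_2^2\lesssim L^{-2s-p}N_\ell\min\{\ell/L,L/\ell\}^{4d}.
\]
Hence $\|S\|_2^2=\sum_\ell c_\ell^2/\dim\cH_\ell\lesssim L^{-4s-d}$, and $\E_0\Lambda_2^2=1+\binom n2\|S\|_2^2\lesssim1$. By \eqref{eq:gap}, the maximal risk is $\gtrsim L^{-4(s-r)}$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
We may take $G$ to be one of the listed representatives. Let $f\in\Sigma_G^*(s,R)\subset\Sigma(s_0,R)$, and write $\Theta_j=\Theta_j(f)$.

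\textit{A good event.} Every symmetry group satisfies $q-p\le d-1<2s_0$. Lemma~\ref{lem:max}, with smoothness $s_0$, therefore applies to every active pair $(j,G')$, with $D=p(G')/2$ and $h\le h_0$. Active levels satisfy $j\le\log_Bn$, so $k_n\ge j+2$. There are $O(\log^2n)$ active pairs.

By Markov's inequality, a nonnegative variable exceeds $e$ times its $L^{k_n}$ norm with probability at most $e^{-k_n}\le n^{-2}$. Hence, outside an event of probability $O(n^{-2}\log^2n)$, all active pairs satisfy
\[
\overline U_j^{G'}\le\frac e5\,\omega_j(G'),\qquad
\overline A_j^{G'}\le e\Bigl(\frac{\Theta_j\,\omega_j(G')}5\Bigr)^{1/2}\le\Theta_j+\frac{e^2}{20}\,\omega_j(G').
\]
Both $\widetilde T$ and $T_r(f)$ lie in $[0,R^2]$, so the exceptional event contributes $o(1/n)$ to the risk. Since $e/5+e^2/20<1$, on the good event \eqref{eq:hoeff} gives
\begin{equation}\label{eq:up}
0\le\widetilde\Theta_j\le\Theta_j+\min\{\Theta_j,\mathcal A_j\},\qquad
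\mathcal A_j=\sum_{G'\text{ active at }j}\overline A_j^{G'} .
\end{equation}
If $G'$ is active and $f\in\Sigma_{G'}^*(s,R)$, it also gives
\begin{equation}\label{eq:down}
\widetilde\Theta_j\ge\Theta_j-\mathcal A_j-2\omega_j(G').
\end{equation}

\textit{Bias and threshold terms.} Choose $L=B^J$ with $L^{2s+p/2}\asymp n/\sqrt{\log n}$. There is a fixed $j_G$ such that $G$ is active for $j_G\le j\le J$. The trivial group is active for $j<j_G$. Apply \eqref{eq:down} with these groups for $j\le J$, and \eqref{eq:up} at all levels. Truncation at $R^2$ cannot increase the error, so on the good event
\[
|\widetilde T-T_r(f)|\lesssim\sum_{j>J}\Theta_j+\sum_{j\le J}\omega_j(G)+\frac{\log^2n}n+\sum_{j\le J}\mathcal A_j .
\]
Since $h_0<p/2$ and $L$ grows polynomially in $n$, the first two sums are $\lesssim L^{-2(s-r)}$.

\textit{Linear terms.} At level $j$ there are $O(j+1)$ active groups, each with $C_{G'}\lesssim j+1$. Lemma~\ref{lem:max}, with $k=j+2$, gives
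\[
\sum_{j\le J}\|\mathcal A_j\|_2\lesssim\frac1{\sqrt n}\sum_{j\le J}(j+1)^3B^{j(2r-s+h_0/2)}
\lesssim\frac{1+L^{2r-s+p/4}}{\sqrt n}\lesssim n^{-1/2}+L^{-2(s-r)} .
\]
The risk is therefore $\lesssim L^{-4(s-r)}+n^{-1}$. For infinite $G$, optimality follows from Theorem~\ref{thm:orient}, because $s\ge s_0>(q-p)/2$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BR} P.~J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50:381--393, 1988.
\bibitem{BM} L. Birg\'e and P. Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 23:11--29, 1995.
\bibitem{Br} G.~E. Bredon. \emph{Introduction to Compact Transformation Groups}. Academic Press, 1972.
\bibitem{BBI} D. Burago, Y. Burago, and S. Ivanov. \emph{A Course in Metric Geometry}. AMS, 2001.
\bibitem{CL1} T.~T. Cai and M.~G. Low. Nonquadratic estimators of a quadratic functional. \emph{Ann. Statist.}, 33:2930--2956, 2005.
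\bibitem{CL2} T.~T. Cai and M.~G. Low. Optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.}, 34:2298--2325, 2006.
\bibitem{CX} J.-Y. Chemin and C.-J. Xu. Inclusions de Sobolev en calcul de Weyl--H\"ormander et champs de vecteurs sous-elliptiques. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 30:719--751, 1997.
\bibitem{Ch} M. Christ. A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral. \emph{Colloq. Math.}, 60/61:601--628, 1990.
\bibitem{CA} L.~G. Christie and J.~A.~D. Aston. Symmetry: a general structure in nonparametric regression. Preprint, 2024.
\bibitem{CGL} G. Cleanthous, A.~G. Georgiadis, and O.~V. Lepski. Adaptive estimation of the $\mathbb L_2$-norm of a probability density and related topics, I and II. arXiv:2405.16515 and arXiv:2405.16527, 2024.
\bibitem{DX} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
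\bibitem{Du} C. Durastanti. Adaptive estimation of Sobolev-type energy functionals on the sphere. arXiv:2602.04823, 2026.
\bibitem{EL} S. Efromovich and M. Low. On optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.}, 24:1106--1125, 1996.
\bibitem{GLZ} E. Gin\'e, R. Lata\l a, and J. Zinn. Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, pages 13--38. Birkh\"auser, 2000.
\bibitem{GN} E. Gin\'e and R. Nickl. A simple adaptive estimator of the integrated square of a density. \emph{Bernoulli}, 14:47--61, 2008.
\bibitem{GL} A. Goldenshluger and O. Lepski. Minimax estimation of norms of a probability density: II. Rate-optimal estimation procedures. arXiv:2008.10987, 2020.
\bibitem{HV} E. Hebey and M. Vaugon. Sobolev spaces in the presence of symmetries. \emph{J. Math. Pures Appl.}, 76:859--881, 1997.
\bibitem{HK} T. Hyt\"onen and A. Kairema. Systems of dyadic cubes in a doubling metric space. \emph{Colloq. Math.}, 126:1--33, 2012.
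\bibitem{IS} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
\bibitem{La} B. Laurent. Efficient estimation of integral functionals of a density. \emph{Ann. Statist.}, 24:659--681, 1996.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338, 2000.
\bibitem{LV} C. Ley and T. Verdebout. \emph{Modern Directional Statistics}. CRC Press, 2017.
\bibitem{NPW} F.~J. Narcowich, P. Petrushev, and J.~D. Ward. Localized tight frames on spheres. \emph{SIAM J. Math. Anal.}, 38:574--594, 2006.
\bibitem{Pa} R.~S. Palais. The classification of $G$-spaces. \emph{Mem. Amer. Math. Soc.}, 36, 1960.
\bibitem{TJ1} B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. In \emph{NeurIPS}, 2023.
\bibitem{TJ2} B. Tahmasebi and S. Jegelka. Sample complexity bounds for estimating probability divergences under invariances. In \emph{ICML}, 2024.
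\end{thebibliography}

\end{document}
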